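# TWO GRAPHS, ONE CIRCUIT: A SHORT PROOF OF THE EXACT GCN AND GNTK COLLISION

Claude

*Autonomous unpublished manuscript*

## Abstract

A graph convolutional network (GCN) can return the same output on graphs whose attributes are arranged very differently. Anonymous (2026) proved this at every depth for two families of cubic graphs, deduced that their graph neural tangent kernel (GNTK) representations coincide, and separated the families by odd-order input moments. We give a simpler proof of the full theorem. The paired graphs have the same closed neighborhoods, so renaming the units in the odd layers turns the network on one graph into the network on the other. The argument needs no quotient matrices, no commutation relation, and no induction on hidden states. It never uses the values of the attributes, so it also proves the collision for that paper's second graph family, which previously had a separate certificate.

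## 1 Introduction

Two graphs on six vertices show how a GCN can lose track of edges. The triangular prism consists of triangles $abc$ and $a'b'c'$ joined by $aa',bb',cc'$. The graph $K_{3,3}$ joins each of $a,b,c$ to each of $a',b',c'$. On either graph, a GCN layer (Kipf & Welling, 2017) averages every vertex with its three neighbors. In the prism, the average over $\{a,b,c,a'\}$ is stored at $a$. In $K_{3,3}$, the same average is stored at $a'$. The two layers compute the same six vectors and file them under different names.

These graphs are the smallest pair in the main theorem of *What Graph Neural Tangent Kernels Forget* (Anonymous, 2026, Theorem 1), which we call the source paper. That theorem says that no depth, and no combination of pooled layers, distinguishes the paired graphs, although a fixed statistic of the input does. Its proof follows the hidden states of the two networks through the layers. We compare the wiring of the networks instead.

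This paper provides:

- **A proof by renaming.** One identity between neighborhoods shows that the two networks are the same circuit. Together with a short moment calculation, this gives every assertion of the theorem without appeal to an outside result.
- **One argument for two constructions.** The same renaming applies to any two graphs with the same closed neighborhoods, under arbitrary attributes. This includes the source paper's third-order family.

## 2 Background and Related Work

**Limits of graph convolution.** Weisfeiler–Leman refinement bounds the distinguishing power of message passing (Xu et al., 2019; Morris et al., 2019). Geerts et al. (2021) show that the standard GCN falls short of this refinement at the vertex level, and that an adjustable self-weight repairs the defect. The source paper treats pooled outputs at all depths, the associated GNTKs (Du et al., 2019), and an output-level form of jumping knowledge (JK; Xu et al., 2018). Its proof, by quotient matrices and induction, is the only earlier proof of the theorem that we know. The graph families, the statement, and the idea of exchanging the two attribute groups all come from that paper.

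**Graphs with the same neighborhoods.** Aigner & Triesch (1993) studied when a graph is determined by its list of neighborhoods. The prism and $K_{3,3}$ are a known pair with the same closed neighborhoods (see Borgwardt et al., 2025, Figure 2). Our renaming is borrowed from this literature. Graphs with the same neighborhoods have isomorphic direct products with any bipartite graph, and the isomorphism permutes vertices over one side of the bipartition only (Hammack, 2009; Hammack & Mullican, 2017, Propositions 1 and 2). Lauri et al. (2014) describe the phenomenon through two-fold isomorphisms. What we add is the application: the wiring of a GCN is the direct product of the self-looped graph with the path of layers, and this isomorphism leaves the inputs in place.

## 3 Exact Collision by Renaming

**Setup.** Let $G$ be a simple graph on $n$ vertices, with adjacency matrix $A_G$ and an attribute matrix $X$ whose rows are $x_v$. The closed neighborhood $N_G[v]$ consists of $v$ and its neighbors. With $\widehat D_G=\operatorname{diag}(|N_G[v]|)$, put

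$$P_G=\widehat D_G^{-1/2}(A_G+I)\widehat D_G^{-1/2},\qquad M_p(G)=\frac1n X^\top P_G^pX .$$

A GCN of depth $L$ computes

$$h_{v,0}=x_v,\qquad h_{v,\ell+1}=\phi_\ell\Big(\sum_{u\in N_G[v]}P_G(u,v)\,h_{u,\ell}\Big),\qquad \phi_\ell(z)=\sigma(zW_\ell+a_\ell^\top). \tag{1}$$

We read Eq. (1) as a circuit. It has a *unit* $(v,\ell)$ for each vertex and layer, and a *wire* of weight $P_G(u,v)$ from $(u,\ell)$ to $(v,\ell+1)$ whenever $u\in N_G[v]$.

Pooling takes the sum or mean of the units in a layer. The graph output $f_\theta(G)$, where $\theta$ lists all parameters, is a readout of the last pooled layer. For *output-JK*, it is a readout of a sum or concatenation of pooled layers.

The tangent feature is $\nabla_\theta f_\theta(G)$. Inner products of tangent features form the empirical tangent kernel, and a GNTK is an infinite-width limit of such kernels. At the kernel level, output-JK is a nonnegative weighted sum of the layer kernels. When its denominator is positive, the squared normalized distance of a kernel $K$ is

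$$d_K^2(G,G')=2-\frac{2K(G,G')}{\sqrt{K(G,G)\,K(G',G')}} .$$

### 3.1 The collision and the moment gap

For $m\ge3$, the cubic graphs $G_m^+$ and $G_m^-$ share the vertex set $\{0,1\}\times\mathbb Z_m$. The neighbors of $(c,i)$ are

$$(1-c,i),\ (c,i\pm1)\quad\text{in }G_m^+,\qquad\qquad (1-c,i),\ (1-c,i\pm1)\quad\text{in }G_m^-.$$

The group $c=0$ has attribute $(1,0)$, and the group $c=1$ has attribute $(0,1)$. We write $N_\pm$ for the closed neighborhoods and $P_\pm=(A_\pm+I)/4$ for the propagation matrices.

**Theorem 1** (Exact collision and moment separation; Anonymous, 2026)**.** *Let $m\ge3$ and $L\ge0$. Take any activation, any layer widths, any weights and biases common to the two graphs, and either sum or mean pooling.*

1. *The graph outputs on $G_m^+$ and $G_m^-$ are equal, with or without output-JK.*
2. *In both cases, the tangent features are equal wherever they exist. Every empirical tangent kernel, every existing GNTK limit, and every output-JK sum of these satisfies $K(G_m^+,\cdot)=K(G_m^-,\cdot)$. The normalized distance is zero whenever it is defined.*
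3. *For every odd $p\ge1$, $\ \|M_p(G_m^+)-M_p(G_m^-)\|_F^2=4^{-p}$.*

*Proof.* **Outputs.** For $v=(c,i)$, let $\bar v=(1-c,i)$. Then

$$N_-[v]=\{(c,i),\,(1-c,i-1),\,(1-c,i),\,(1-c,i+1)\}=N_+[\bar v]. \tag{2}$$

Write $u\sim_\pm v$ for $u\in N_\pm[v]$. These relations are symmetric, so Eq. (2) may be applied at either end:

$$u\sim_-v\iff u\sim_+\bar v\iff\bar u\sim_+v. \tag{3}$$

In the circuit of $G_m^-$, rename $(v,\ell)$ as $(\bar v,\ell)$ for every odd $\ell$. Each wire has exactly one end in an odd layer, so by Eq. (3) the renamed wires are precisely those of $G_m^+$. All wires have weight $1/4$, all units in a layer apply the same function, the input layer is untouched, and pooling ignores names. The two networks are therefore the same circuit, which proves (1).

**Kernels.** By part (1), $f_\theta(G_m^+)$ and $f_\theta(G_m^-)$ are the same function of $\theta$, so they have the same gradient wherever it exists. Hence $K(G_m^+,\cdot)=K(G_m^-,\cdot)$ at every width, and this equality passes to limits and weighted sums. All four Gram entries of the pair are then equal, so $d_K^2=0$ whenever it is defined.

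**Moments.** Let $s_{(c,i)}=(-1)^c$, so that $X=\frac12[\mathbf 1+s,\ \mathbf 1-s]$ and $X^\top s=(m,-m)^\top$. Averaging over the four vertices in Eq. (2) gives $P_\pm\mathbf 1=\mathbf 1$ and $P_\pm s=\pm s/2$. For odd $p$, therefore,

$$M_p(G_m^+)-M_p(G_m^-)=\frac{2^{-p}}{2m}\,X^\top[\,s,\ -s\,]=2^{-p-1}\begin{bmatrix}1&-1\\-1&1\end{bmatrix}.$$

Its squared Frobenius norm is $4^{-p}$. □

**What has been removed.** The source paper's collision proof (its Appendix A.7) has three stages. It reduces each network to two group states governed by quotient matrices $Q_\pm$. It finds a swap matrix $S$ with $Q_-=SQ_+$ and $SQ_+=Q_+S$. It then shows by induction that the group states at layer $\ell$ differ by $S^\ell$. Here Eq. (2) and one renaming replace all three stages, and nothing has to be known about the hidden states. The other two parts are essentially as in the source paper: the kernel step is the same, and the moment calculation uses the same eigenvalues without passing to a quotient.

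**The choice of matching.** In $G_m^+$ we match vertices of equal index, as the source paper does in its explicit construction (its Appendix A.2, at unit self-loop weight). Its main text leaves the matching unspecified, and Theorem 1 holds under that reading too. If a matrix has row $y$ throughout one group and row $z$ throughout the other, then $P_+$ replaces these rows by $(3y+z)/4$ and $(y+3z)/4$, whichever perfect matching is used. The input $X$ has this form and each $\phi_\ell$ preserves it, so changing the matching changes no state and no moment.

### 3.2 Arbitrary attributes and a second family

The proof of parts (1) and (2) used only that both circuits receive the same input. Regularity is also unnecessary, which gives a general criterion.

**Proposition 2** (Closed-neighborhood collision criterion)**.** *Let $G$ and $G'$ be simple graphs with the same vertex set, the same attribute matrix, and the same multiset of closed neighborhoods. Then parts (1) and (2) of Theorem 1 hold for $G$ and $G'$.*

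Appendix A.1 checks that the renaming respects the degree normalization. In particular, the graphs $G_m^\pm$ defined in Section 3.1 collide even when every vertex carries its own identifier.

The source paper's second family consists of clique expansions of a prism and a $K_{3,3}$ whose attributes are not constant on the two groups. There the collision is proved separately, by tabulating vertex types until they enter a cycle (its Proposition 4 and Appendix A.8). That calculation can now be omitted.

**Corollary 3** (Collision of the third-order family)**.** *At every expansion scale, the two graphs of this family satisfy parts (1) and (2) of Theorem 1.*

Appendix A.2 restates the family and identifies its base pair with $G_3^\pm$ under a common attribute matrix.

**Architectural scope.** The renaming requires a vertex's own state to enter the aggregation in the same way as its neighbors' states. A residual connection or a separate self-weight singles out the wire from $(v,\ell)$ to $(v,\ell+1)$, and the renaming does not preserve that wire. The source paper's families for other self-loop weights and its depth-four separation are separate results, which we do not reprove.

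## 4 Discussion and Conclusion

A pooled GCN depends on a graph only through the attributes and the multiset of closed neighborhoods. It does not record which vertex each neighborhood belongs to. The moment $M_1$ pairs each neighborhood with the attribute of its own center, and so can detect a change of centers. The graphs $G_m^+$ and $G_m^-$ differ by exactly such a change, which accounts for both the collision and the separation.

## References

M. Aigner and E. Triesch. Reconstructing a graph from its neighborhood lists. *Combinatorics, Probability and Computing*, 2(2):103–113, 1993.

Anonymous. What graph neural tangent kernels forget: Preserving attribute–structure interactions. Manuscript under review for ICLR 2027, 2026.

Steffen Borgwardt, MacKenzie Carr, Ce Chen, Wayne Ge, Stephen G. Hartke, Yixuan Huang, and Alex Moon. Reconstruction of $C_4$-free graphs from the set of closed neighborhoods and digital convexity. arXiv:2510.21195, 2025.

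Simon S. Du, Kangcheng Hou, Barnabás Póczos, Ruslan Salakhutdinov, Ruosong Wang, and Keyulu Xu. Graph neural tangent kernel: Fusing graph neural networks with graph kernels. In *Advances in Neural Information Processing Systems*, volume 32, 2019.

Floris Geerts, Filip Mazowiecki, and Guillermo A. Pérez. Let's agree to degree: Comparing graph convolutional networks in the message-passing framework. In *International Conference on Machine Learning*, 2021. arXiv:2004.02593.

Richard H. Hammack. On direct product cancellation of graphs. *Discrete Mathematics*, 309:2538–2543, 2009.

Richard H. Hammack and Cristina Mullican. Neighborhood reconstruction and cancellation of graphs. *Electronic Journal of Combinatorics*, 24(2), Paper 2.8, 2017. arXiv:1612.02717 (proposition numbers refer to this version).

Thomas N. Kipf and Max Welling. Semi-supervised classification with graph convolutional networks. In *International Conference on Learning Representations*, 2017.

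Josef Lauri, Russell Mizzi, and Raffaele Scapellato. A generalisation of isomorphisms with applications. arXiv:1403.0342, 2014.

Christopher Morris, Martin Ritzert, Matthias Fey, William L. Hamilton, Jan Eric Lenssen, Gaurav Rattan, and Martin Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. In *AAAI Conference on Artificial Intelligence*, volume 33, pp. 4602–4609, 2019.

Keyulu Xu, Chengtao Li, Yonglong Tian, Tomohiro Sonobe, Ken-ichi Kawarabayashi, and Stefanie Jegelka. Representation learning on graphs with jumping knowledge networks. In *International Conference on Machine Learning*, pp. 5453–5462, 2018.

Keyulu Xu, Weihua Hu, Jure Leskovec, and Stefanie Jegelka. How powerful are graph neural networks? In *International Conference on Learning Representations*, 2019.

## A Proofs of the Extensions

The proof of Theorem 1 does not depend on this appendix.

### A.1 The closed-neighborhood criterion

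*Proof of Proposition 2.* Choose a permutation $\tau$ of the vertices with $N_{G'}[v]=N_G[\tau v]$ for all $v$. Put $d(v)=|N_G[v]|$ and $d'(v)=|N_{G'}[v]|$, so that $d'(v)=d(\tau v)$. The number $d(u)$ also counts, with multiplicity, the closed neighborhoods that contain $u$. Hence $d'(u)=d(u)$, and

$$P_{G'}(u,v)=\frac{\mathbf 1\{u\in N_G[\tau v]\}}{\sqrt{d(u)\,d(\tau v)}}=P_G(u,\tau v).$$

Both matrices are symmetric, so also $P_{G'}(u,v)=P_G(\tau u,v)$.

In the circuit of $G'$, rename $(v,\ell)$ as $(\tau v,\ell)$ for every odd $\ell$. The two identities show that the result is the circuit of $G$, with the same wire weights and inputs. The outputs are therefore equal, and the kernel step in the proof of Theorem 1 applies unchanged. □

### A.2 The third-order family

Both base graphs have vertices $0,\dots,5$ and one-hot encoded binary labels. The prism has triangles $\{0,2,3\}$ and $\{1,5,4\}$, matching edges $01,25,34$, and labels $(0,1,1,0,0,1)$. The graph $K_{3,3}$ has sides $\{0,2,4\}$ and $\{1,3,5\}$, and labels $(0,1,1,1,0,0)$. The expansion at scale $r\ge1$ turns each vertex into an $r$-clique carrying its label and joins the cliques of adjacent vertices completely.

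*Proof of Corollary 3.* Identify the vertices of each base graph with $\{0,1\}\times\mathbb Z_3$ as follows.

| Common name | $(0,0)$ | $(0,1)$ | $(0,2)$ | $(1,0)$ | $(1,1)$ | $(1,2)$ |
|---|---|---|---|---|---|---|
| Vertex of the prism | 0 | 2 | 3 | 1 | 5 | 4 |
| Vertex of $K_{3,3}$ | 0 | 2 | 4 | 1 | 3 | 5 |
| Label in both graphs | 0 | 1 | 0 | 1 | 1 | 0 |

The base graphs now have the edge sets of $G_3^+$ and $G_3^-$ and a common attribute matrix. After expansion, every copy of $v$ has closed neighborhood $N_\pm[v]\times\{1,\dots,r\}$. By Eq. (2), these sets form the same multiset in the two graphs, so Proposition 2 applies. □
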